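# Curve Super-Resolution from Scalar Images: From Divergence-Measure Fields to Convex Recovery Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the reconstruction of curves from a scalar image, modelled by the Fourier coefficients up to frequency $N$ of a weighted length measure on the torus. We first show that the divergence penalty in a recently proposed non-convex functional has no effect on its infimum. We then minimize the divergence over fields of positions and directions subject to a curvature bound, which is a convex problem.

Consider a fixed finite family of $C^s$ curves, $s\ge2$, with piecewise constant intensities. Assume that they obey the curvature bound and meet only transversally, two branches at a time. Without noise, every solution has flat (Wasserstein-type) error $O(N^{-s})$ if there is no intersection or if $s\le9$, and $O(N^{-(6s+9)/7})$ otherwise. No method improves on $N^{-s}$ in the worst case. The error is exponentially small for analytic curves. It vanishes for large $N$ for arcs of regular trigonometric curves that satisfy the same intersection condition. We also prove stability under noise and, for open curves of constant intensity, recovery of each individual curve through crossings.

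**Keywords:** inverse problems, curve reconstruction, divergence-measure fields, super-resolution, dual certificates.

## 1. Introduction

A fluorescence microscope records filaments as a blurred scalar intensity. For point sources, convex optimization over measures provably undoes such a blur under suitable assumptions [5, 9]. This paper gives a guarantee of the same kind for curves.

Laville, Blanc-Féraud and Aubert [13] represent curves by vector measures $m$ whose divergence is a measure. Their functional CROC (Curves Represented on Charges) is convex and, for finitely many measurements, has a minimizer made of finitely many curves. Its data must be linear in $m$, so they change sign when the curves are reversed, which an intensity image does not. Tsafack, Blanc-Féraud and Aubert [18] therefore proposed to minimize

$$
T_\lambda(m)=\tfrac12\big\|y-\Phi|m|\big\|^2+\lambda\big(\|m\|_{\rm TV}+\|\operatorname{div}m\|_{\rm TV}\big),\tag{1}
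$$

where $\Phi$ is the blur and $|m|$ is the total variation measure. They report promising simulations, including crossing curves, and leave the analysis of this non-convex functional to future work. The question behind their proposal is whether divergence regularization can recover curves from a scalar image, with an error far below the width of the blur.

Existing guarantees concern other settings. Catala et al. [6] approximate any measure from its Fourier coefficients up to order $N$ with Wasserstein error $O(1/N)$, which is the width of the blur. Moment methods identify an algebraic curve containing the support of a measure or the edges of an image [15, 19]. For edges of regions, Levinov, Yomdin and Batenkov [14] give a high-order algebraic reconstruction. De Castro, Duval and Petit [8] prove support recovery for total variation regularization under a non-degenerate source condition. We know of no earlier guarantee that a convex method super-resolves general smooth, unoriented curves with endpoints and crossings.

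Lifting curves to positions and directions is classical, and paths of bounded curvature go back to Dubins [10]. The lifting is used to convexify curvature energies in [3, 7] and to untangle trajectories in [12]. The closest model is that of Arthaud, Chambolle and Duval [2], who extract curves with lifted divergence-measure fields and mention the deconvolution of thin structures as a possible extension. Our contribution is the recovery theory.

### 1.1 Contributions

We show that (1) has the same infimum as the usual functional for nonnegative point sources, because small loops imitate points without creating divergence (Proposition 3.1). To exclude such loops, we use a convex cone $\mathcal V_\kappa$ of lifted fields with curvature at most $\kappa$, on which the scalar intensity $\mu_m$ is linear (Section 3). In Section 4 we study

$$
\min_{m\in\mathcal V_\kappa}\|\operatorname{div}m\|_{\rm TV}\quad\text{subject to}\quad\|y-\Phi_N\mu_m\|\le\delta,\tag{$\mathrm{CROC}_\kappa$}
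$$

where $\Phi_N$ is the ideal low-pass filter. This problem is given neither the number of curves nor their smoothness.

Let $\mu_0$ consist of finitely many $C^s$ curves in dimension $d\ge2$, with $s\ge2$, curvature at most $\kappa$ and piecewise constant intensities. If the curves are simple and disjoint, then for large $N$ and noise level $\delta\le1$ every solution satisfies

$$
\|\mu_m-\mu_0\|_\flat\le C\big(N^{-s}+N^{-(d+3)/4}\sqrt\delta+\delta\big),
$$

where $\|\cdot\|_\flat$ is the flat norm and $C$ depends on the curves (Theorem 4.3). Each of the three terms is needed, and the first is minimax optimal on a class of graphs (Section 5). Transversal double points, which include crossings, corners and T-junctions, add one term. That term leaves the noiseless rate unchanged for $s\le9$.

Under the same condition on intersections, we prove exponential accuracy for analytic curves and exact recovery of arcs of regular trigonometric curves (Theorem 4.4). For open curves of constant intensity, the integral curves of a solution recover the individual filaments (Theorem 4.5). No source condition is assumed.

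The proof has three parts. Positivity places the reconstructed mass near the true curves. The curvature bound then aligns the field with them, so that its divergence controls the variation of a one-dimensional intensity profile. Finally, a one-dimensional certificate determines that profile.

## 2. Preliminary Concepts and Notations

**Notation 2.1.** Let $\mathcal X=(\mathbb R/2\pi\mathbb Z)^d$, $d\ge2$, with Lebesgue measure normalized to mass one. Fix $\kappa>0$. The positive constants $c,C$ may depend on $d$, $\kappa$, $s$ and the ground truth, but never on $N$, $\delta$ or the reconstruction. We write $a\asymp b$ if $ca\le b\le Ca$. For non-integer $s$, $C^s$ is the Hölder class.

**Definition 2.2 (Flat norm and acquisition).** Put $\|f\|_{\rm Lip}=\max(\|f\|_\infty,\operatorname{Lip}f)$. For a finite signed measure $\nu$ on $\mathcal X$, define

$$
\|\nu\|_\flat=\sup_{\|f\|_{\rm Lip}\le1}\int f\,d\nu,\qquad \Phi_N\nu=\Big(\int e^{-ik\cdot x}\,d\nu\Big)_{|k|_\infty\le N}.
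$$

On differences of positive measures of equal mass, the flat norm is equivalent to the Wasserstein-1 distance. Data carry the Euclidean norm. If $\mathcal T_N$ denotes the real trigonometric polynomials with frequencies $|k|_\infty\le N$, then

$$
\Big|\int p\,d\nu\Big|\le\|p\|_{L^2}\|\Phi_N\nu\|,\qquad p\in\mathcal T_N.\tag{2}
$$

**Definition 2.3 (Carrier and filament measure).** Let $I$ be a finite disjoint union of compact intervals and circles. A *carrier* is a unit-speed $C^2$ map $\gamma:I\to\mathcal X$ such that every point has at most two preimages, and the two tangents at a double point are not parallel. A *filament measure* is

$$
\mu_0=\gamma_\#(u_0\,dt),
$$

where $u_0\ge0$ is a nonzero step function with finitely many jumps that vanishes near $\partial I$. It is *$\kappa$-admissible* if $|\ddot\gamma|\le\kappa$ on $\operatorname{supp}u_0$.

A finite sum of weighted arcs and closed curves satisfying this intersection condition is a filament measure: extend each arc slightly, with intensity zero. Corners and T-junctions become double points.

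Locally, $\gamma$ parametrizes a graph over a coordinate axis, which we call a *branch*. A branch $\Gamma$ is locally the zero set of a submersion $q$ with values in $\mathbb R^{d-1}$, as smooth as $\gamma$, and $|q|\asymp\operatorname{dist}(\cdot,\Gamma)$. Near a double point $x_0$, the two branches satisfy

$$
\operatorname{dist}(x,\Gamma_1)+\operatorname{dist}(x,\Gamma_2)\ge c|x-x_0|.\tag{3}
$$

By compactness there are finitely many double points.

For an oriented rectifiable curve $z$ in $\mathbb R^n$, let $T_z$ be the vector measure of integration along $z$.

**Theorem 2.4 (Smirnov [16, Theorems A and C]).** *Let $T$ be a finite vector measure on $\mathbb R^n$ whose divergence is a finite measure. There are a divergence-free $T^{\rm cyc}$ and a positive measure $P$ on simple open curves of finite length such that*

$$
T=T^{\rm cyc}+\int T_z\,dP,\qquad |T|=|T^{\rm cyc}|+\int|T_z|\,dP,\qquad\|\operatorname{div}T\|_{\rm TV}=2\|P\|_{\rm TV}.
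$$

*For each $l>0$, there is also a positive measure $P_l$ on curves of length $l$ with $\|T_z\|_{\rm TV}=l$ such that $T^{\rm cyc}=\int T_z\,dP_l$ and $|T^{\rm cyc}|=\int|T_z|\,dP_l$.*

## 3. The Cone $\mathcal V_\kappa$: Definition and Analysis

We first explain why (1) must be changed.

**Proposition 3.1.** *Let $\lambda>0$, and let $\Phi$ be a linear map into a Hilbert space that sends weak-\* convergent sequences to norm convergent sequences. For $\mu\ge0$, put $F_\lambda(\mu)=\frac12\|y-\Phi\mu\|^2+\lambda\|\mu\|_{\rm TV}$. Then*

$$
\inf T_\lambda=\min F_\lambda .
$$

*Every minimizer of $F_\lambda$ is the weak-\* limit of $|m_j|$ for a minimizing sequence of $T_\lambda$ made of divergence-free fields. If $\Phi=\Phi_N$ with $N\ge1$, one such limit $\mu$ satisfies $\|\mu-\mu_0\|_\flat\ge c(\mu_0)N^{-d}$ for every filament measure $\mu_0$.*

*Proof.* The minimum of $F_\lambda$ exists by weak-\* compactness, and $T_\lambda(m)=F_\lambda(|m|)+\lambda\|\operatorname{div}m\|_{\rm TV}$. Approximate a given $\mu\ge0$ by finite sums of Dirac masses. Replace each mass $a$ by a small axis-parallel square loop of side $r$ and amplitude $a/(4r)$, taking the squares disjoint. This gives divergence-free fields with $|m_j|\overset*\rightharpoonup\mu$, so that $T_\lambda(m_j)\to F_\lambda(\mu)$.

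For $\Phi_N$, Carathéodory's theorem gives a minimizer with at most $(2N+1)^d$ atoms. Since $\mu_0(B(x,r))\le Cr$, half the mass of $\mu_0$ lies at distance at least $cN^{-d}$ from these atoms. Test against the distance to the atoms, truncated at $1$. □

In the plane, minimizing sequences of (1) can thus stay at distance $cN^{-2}$ even from an analytic curve. This concerns global minimization in the continuum, and does not contradict the discrete experiments of [18].

**Definition 3.2.** Let $\mathcal Y=\mathcal X\times\mathbb S^{d-1}$, with points $(x,v)$. The cone $\mathcal V_\kappa$ consists of the vector measures

$$
m=(v,\omega)\,\sigma_m,\qquad\sigma_m\ge0\text{ finite},\qquad\omega\perp v,\qquad|\omega|\le\kappa,
$$

whose divergence is a finite measure. Here

$$
\langle\operatorname{div}m,\varphi\rangle=-\int(v\cdot\nabla_x\varphi+\omega\cdot\nabla_v\varphi)\,d\sigma_m,\qquad\varphi\in C^1(\mathcal Y).
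$$

The *intensity* $\mu_m$ is the marginal of $\sigma_m$ on $\mathcal X$.

For $m=(m^x,m^v)$, the constraints read $m^x=v\sigma_m$, $v\cdot m^v=0$ and $|m^v|\le\kappa\sigma_m$. They are convex and weak-\* closed, and $\sigma_m=v\cdot m^x$ is linear in $m$.

An *admissible path* is a map $z=(\xi,\dot\xi):[0,L(z)]\to\mathcal Y$, where $\xi$ has unit speed and $\dot\xi$ is $\kappa$-Lipschitz. It defines $m_z=z_\#(\dot z\,d\tau)\in\mathcal V_\kappa$, with $\sigma_z:=\sigma_{m_z}=z_\#d\tau$ and $\|\operatorname{div}m_z\|_{\rm TV}\le2$.

**Proposition 3.3.** *Every $m\in\mathcal V_\kappa$ has a decomposition*

$$
m=m^{\rm cyc}+\int m_z\,dP(z),\qquad\|\operatorname{div}m\|_{\rm TV}=2\|P\|_{\rm TV},\tag{4}
$$

*where $m^{\rm cyc}\in\mathcal V_\kappa$ is divergence-free and $P$ is a positive measure on admissible paths.*

*Given such a decomposition and $0<\ell\le\min(1,1/(4\kappa))$, put $S=P(L<\ell)$ and $m^{\rm lg}=m-\int_{L<\ell}m_z\,dP$. Write $\sigma^{\rm lg},\mu^{\rm lg}$ for the measures associated with $m^{\rm lg}\in\mathcal V_\kappa$. Then:*

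*(a) $\|\operatorname{div}m^{\rm lg}\|_{\rm TV}\le\|\operatorname{div}m\|_{\rm TV}-2S$ and $\|\mu_m-\mu^{\rm lg}\|_{\rm TV}\le\ell S$.*

*(b) $\sigma^{\rm lg}=\int\sigma_z\,d\tilde P$, where $\tilde P$ is carried by admissible paths with $\ell\le L\le2\ell$ and has mass at most $\|\mu_m\|_{\rm TV}/\ell$.*

*(c) $\mu^{\rm lg}(B(x,r))\le4r\|\mu_m\|_{\rm TV}/\ell$ for every ball.*

*Proof.* Embed $\mathcal Y$ isometrically in $\mathbb R^{3d}$ and apply Theorem 2.4. The decompositions have no cancellation. Hence almost every curve lies in $\mathcal Y$, and its tangent is almost everywhere a positive multiple of $(v,\omega)$. Parametrized by the length of its projection on $\mathcal X$, it is an admissible path. This gives (4), and (a) follows.

Apply the last part of Theorem 2.4 to $m^{\rm cyc}$ with $l=\ell\sqrt{1+\kappa^2}$. Then $\sigma^{\rm lg}$ is a superposition of paths with $L\ge\ell$. Cutting each into $\lfloor L/\ell\rfloor$ equal pieces gives (b). On each piece, $\dot\xi$ varies by at most $1/2$, so

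$$
|\xi(\tau)-\xi(\tau')|\ge\tfrac12|\tau-\tau'|.\tag{5}
$$

A piece therefore spends time at most $4r$ in a ball of radius $r$, which gives (c). □

## 4. The Lifted CROC Functional

Throughout this section, $\mu_0=\gamma_\#(u_0\,dt)$ is a $\kappa$-admissible filament measure, $0\le\delta\le1$, and $\|y-\Phi_N\mu_0\|\le\delta$. We write $Du$ for the distributional derivative of $u$ on $I$.

**Proposition 4.1.** *The problem $(\mathrm{CROC}_\kappa)$ has a solution, and every solution satisfies*

$$
\|\operatorname{div}m\|_{\rm TV}\le\|Du_0\|_{\rm TV},\qquad\|\Phi_N(\mu_m-\mu_0)\|\le2\delta.\tag{6}
$$

*Proof.* The field $m_0$ with $\sigma_{m_0}=(\gamma,\dot\gamma)_\#(u_0\,dt)$ and $\omega=\ddot\gamma$ is feasible, and $\operatorname{div}m_0=(\gamma,\dot\gamma)_\#Du_0$. The zero frequency bounds the mass of every feasible field. Weak-\* compactness and lower semicontinuity give a solution, and comparison with $m_0$ gives (6). □

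**Notation 4.2.** If $\gamma\in C^s$ with $s\ge2$, put $\theta_N=N^{-s}$. If $\gamma$ is real-analytic, one may instead put $\theta_N=e^{-c_0N}$, for a sufficiently small $c_0>0$ depending on the ground truth. Define

$$
\varepsilon=\theta_N+N^{-(d+3)/4}\sqrt\delta+\delta,\qquad\zeta=N^{-3}\theta_N^2+N^{-4-d/2}\delta,
$$

$$
\mathcal E=\begin{cases}\varepsilon&\text{if $\gamma$ has no double point},\\ \varepsilon+\zeta^{3/7}&\text{otherwise}.\end{cases}
$$

**Theorem 4.3 (Super-resolution of curves).** *There are $N_0\ge1$ and $C$ such that, for all $N\ge N_0$, every solution of $(\mathrm{CROC}_\kappa)$ satisfies*

$$
\|\mu_m-\mu_0\|_\flat\le C\,\mathcal E.
$$

For $\delta=0$ and $\gamma\in C^s$, we have $\zeta^{3/7}=N^{-(6s+9)/7}$. This is at most $N^{-s}$ when $s\le9$.

**Theorem 4.4 (Exact recovery).** *Suppose that $I$ is a union of circles and that $\gamma(I)$ is the common zero set of finitely many polynomials in $\mathcal T_{N_1}$. If $\delta=0$ and $N\ge\max(N_0,2N_1)$, every solution satisfies $\mu_m=\mu_0$.*

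Here $u_0$ may vanish on parts of $I$. The theorem thus recovers arbitrary arcs of the carrier, with their endpoints and intensities, from finitely many measurements.

In [18], curves are extracted by integrating the reconstructed field. The paths in (4) play this role for a measure field, and they follow the true filaments from end to end.

**Theorem 4.5 (Recovery of individual curves).** *Suppose that $I$ consists of intervals $I_1,\dots,I_M$ and that $u_0=a_i\mathbb 1_{[t_i^-,t_i^+]}$ on $I_i$, with $a_i>0$ and $t_i^-<t_i^+$. Let $G_i$ be the set of admissible paths whose image is within Hausdorff distance $r$ of one of the two oriented lifts*

$$
\{(\gamma(t),\pm\dot\gamma(t)):t_i^-\le t\le t_i^+\}.
$$

*For each sufficiently small $r>0$ there is $C_r$ such that, for $N\ge N_0$, every solution $m$ and every decomposition (4) satisfy*

$$
\sum_{i=1}^M|P(G_i)-a_i|+\|m^{\rm res}\|_{\rm TV}+\|\operatorname{div}m^{\rm res}\|_{\rm TV}\le C_r\,\mathcal E,
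$$

*where $m^{\rm res}=m-\sum_i\int_{G_i}m_z\,dP$.*

Theorems 4.3 and 4.4 are proved in Appendices A and B, and Theorem 4.5 in Appendix C.

**Remark 4.6 (Other blurs).** The proofs apply to every $m\in\mathcal V_\kappa$ that satisfies (6). They therefore cover the constraint $\|O-h*\mu_m\|_{L^2}\le\delta'$, for an image $O$ and a continuous kernel $h$, whenever $\mu_0$ satisfies it. One may use any $N\ge N_0$ for which

$$
\delta:=\delta'\big/\min_{|k|_\infty\le N}|\hat h(k)|\le1.
$$

For a periodized Gaussian, take $N$ to be a small multiple of $\sqrt{\log(1/\delta')}$. If there is no double point or if $s\le9$, the error is $O((\log(1/\delta'))^{-s/2})$ as $\delta'\to0$.

## 5. Optimality of the Rates

For $s\ge2$, let $\mathcal G_s$ be the class of length measures of the closed graphs $\{(x_1,g(x_1))\}$, where $g:\mathbb R/2\pi\mathbb Z\to\mathbb R^{d-1}$ and $\|g\|_{C^s}\le\min(1,\kappa)$. These measures are $\kappa$-admissible.

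**Proposition 5.1 (Minimax rate).** *There are $c,C$, depending only on $d,s,\kappa$, such that for all $N\ge1$:*

*(a) $\mathcal G_s$ contains two measures with the same image under $\Phi_N$ and flat distance at least $cN^{-s}$.*

*(b) For $\mu_0\in\mathcal G_s$ and $\delta=0$, every solution of $(\mathrm{CROC}_\kappa)$ has error at most $CN^{-s}$.*

*Proof.* Put $M=N+1$. Let $\mu^\pm$ be the length measures of the graphs of

$$
g^\pm(x_1)=\pm aM^{-s}(\sin Mx_1,0,\dots,0).
$$

They belong to $\mathcal G_s$ for a small $a>0$ independent of $N$. Both are invariant under the shift of $x_1$ by $2\pi/M$, so their observed coefficients vanish unless $k_1=0$. The shift by $\pi/M$ exchanges them and preserves the coefficients with $k_1=0$. Hence their data agree.

The graphs have slope at most $1$. Testing against the truncated distance to $\operatorname{supp}\mu^+$ gives $\|\mu^+-\mu^-\|_\flat\ge c\int|g^+-g^-|\ge cN^{-s}$. This proves (a). Part (b) is proved in Appendix D. □

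Thus every reconstruction method has worst-case error at least $cN^{-s}/2$ on $\mathcal G_s$. The two noise terms are also attained by solutions of $(\mathrm{CROC}_\kappa)$.

**Proposition 5.2.** *Let $\mu_0$ be the length measure of $\{x_2=\dots=x_d=0\}$, and let $y=\Phi_N\mu_0$, $N\ge1$, $\delta\le1$. There is a solution with error at least $cN^{-(d+3)/4}\sqrt\delta$, and one with error at least $\delta$.*

*Proof.* Let $\mu_r$ be the average of the two translates of $\mu_0$ by $\pm r$ in the direction $x_2$, with $r\le1$. Then $\|\mu_r-\mu_0\|_\flat\ge2\pi r$, while

$$
\|\Phi_N(\mu_r-\mu_0)\|^2=4\pi^2\sum_{k_1=0,\ |k|_\infty\le N}(1-\cos k_2r)^2\le Cr^4N^{d+3}.
$$

So $\mu_r$ satisfies the constraint for $r=cN^{-(d+3)/4}\sqrt\delta$. The measure $\mu_0+\delta\,dx$ also satisfies it, and has error $\delta$. Both are intensities of divergence-free fields with $v=(1,0,\dots,0)$ and $\omega=0$. These fields are therefore solutions. □

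## Conclusion

With a curvature bound, divergence regularization of scalar images becomes a convex problem that super-resolves smooth filament measures. Its noiseless accuracy adapts to the unknown smoothness, at the optimal order when there is no double point or $s\le9$.

We do not know whether the term $\zeta^{3/7}$ is sharp. The constants $N_0$ and $C$ depend on the geometry, and we claim no uniformity as two curves approach each other. Tangential contacts, triple points, continuously varying intensities and discretization errors are not treated here.

## A. Localization near the carrier

Obtain a compact set $K\subset I\setminus\partial I$ by shortening each interval of $I$ slightly and keeping each circle. Do this so that $\operatorname{supp}u_0\subset K\setminus\partial K$ and $\gamma(\partial K)$ contains no double point. Let $J$ be the set of double points of $\gamma|_K$, and put

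$$
\Sigma=\gamma(K),\qquad d_\Sigma=\operatorname{dist}(\cdot,\Sigma),\qquad\rho=\operatorname{dist}(\cdot,J).
$$

If $J=\emptyset$, set $\rho\equiv\operatorname{diam}\mathcal X$. In all cases $d_\Sigma\le\rho$.

We localize with nonnegative polynomials that are small on the support, as is done for point sources in [9]. The first lemma supplies equations for the curves.

**Lemma A.1.** *For each $N\ge1$ there are at most $C$ pairs $(f_i,g_i)$ of real functions on $\mathcal X$, with Lipschitz norms at most $C$, such that:*

*(i) each function vanishes on $J$ and lies within $C\theta_N$ of $\mathcal T_{N/8}$ in the supremum norm;*

*(ii) the vector $Q=(f_ig_i)_i$ vanishes on $\operatorname{supp}\mu_0$, and $|Q|\ge c\rho\,d_\Sigma$.*

*Proof.* Around each $x_0\in\mathcal X$, choose a small ball $B$ such that $2B$ contains no point of $J\setminus\{x_0\}$. Take a smooth cutoff $\chi_B$ equal to $1$ on $B$ and supported in $2B$.

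- If $x_0\in J$, let $q^1,q^2$ define the two branches. Take all pairs $(\chi_Bq^1_a,\chi_Bq^2_b)$ of components. By (3), $|q^1||q^2|\ge c\rho\,d_\Sigma$ on $B$.
- If $x_0\in\operatorname{supp}\mu_0\setminus J$, let $q$ define the branch of $\Sigma$. Take the pairs $(\chi_Bq_a,\chi_B)$.
- Otherwise, choose $2B$ disjoint from $\operatorname{supp}\mu_0$ and take $(\chi_B,\chi_B)$.

A finite subcover gives (ii). In the $C^s$ case, (i) follows from Jackson's theorem [17]: a $C^s$ function lies within $CN^{-s}$ of $\mathcal T_{N/8}$.

In the analytic case we use Ehrenpreis cutoffs [11, Section 1.4]. Convolve a fixed cutoff $j$ times with a mollifier of radius $r/j$, where $r$ is small and fixed. The resulting $\chi_B$ has the properties above, uniformly in $j$, and its derivatives of order $k\le j$ are bounded by $(Cj)^k$.

By Leibniz's rule and Cauchy's estimates, the derivatives of order $j$ of $f_i,g_i$ are bounded by $(C_1j)^j$. Their Fourier coefficients are therefore bounded by $(C_1j/|k|_\infty)^j$. For large $N$, take $j=\lfloor N/(8eC_1)\rfloor$. The sum over $|k|_\infty>N/8$ is then at most $CN^de^{-j}\le Ce^{-c_0N}$. For bounded $N$, fixed cutoffs suffice. □

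**Lemma A.2.** *If $\mu\ge0$ and $\|\Phi_N(\mu-\mu_0)\|\le2\delta$, then*

$$
\int_{\rho\ge1/N}d_\Sigma\,d\mu\le C\varepsilon,\qquad\int_{\rho<1/N}\rho^2d_\Sigma^2\,d\mu\le C\zeta.
$$

*Proof.* Note that $\|\mu\|_{\rm TV}\le C$ and $\theta_N\le C/N$. Put $\rho_N=\rho+1/N$ and $\Delta=|Q|/\rho_N$. Since $|f_i|+|g_i|\le C\rho$, we have $|Q|\le C\rho^2$ and $|\nabla Q|\le C\rho$. Hence $\Delta$ vanishes on $\operatorname{supp}\mu_0$, and

$$
\operatorname{Lip}\Delta\le C,\qquad c\min(1,N\rho)\,d_\Sigma\le\Delta\le C\rho.\tag{7}
$$

Since $d_\Sigma\le\rho$, it follows that $1+N\Delta\ge c(1+Nd_\Sigma)$.

Replace each factor of $Q$ by its approximation from Lemma A.1. This gives $Q_N$, with components in $\mathcal T_{N/4}$, such that $|Q_N-Q|\le C\theta_N\rho_N$. Therefore

$$
\rho_N^{-2}|Q_N|^2+\theta_N^2\asymp\Delta^2+\theta_N^2.
$$

Call a weight $W>0$ *moderate* if $W(x)\le C(1+N|x-x'|)^{d+4}W(x')$ for all $x,x'$. Let $H_N\in\mathcal T_{N/2}$ be the probability density proportional to

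$$
\prod_{i=1}^d\Big(\frac{\sin(Mx_i/2)}{\sin(x_i/2)}\Big)^{2d+6},\qquad M=\Big\lfloor\frac N{2d+6}\Big\rfloor+1.
$$

This Jackson kernel satisfies $\int H_N(x)(1+N|x|)^{d+4}dx\le C$. Thus $H_N*W\asymp W$ for moderate $W$, the lower bound following from Jensen's inequality.

If $W$ and $W\rho_N^{-2}$ are moderate, the polynomial

$$
p=|Q_N|^2\,H_N*(W\rho_N^{-2})+\theta_N^2\,H_N*W\in\mathcal T_N
$$

satisfies $p\asymp(\Delta^2+\theta_N^2)W$. By (2),

$$
\int\Delta^2W\,d\mu\le C\theta_N^2\int W\,d\mu_0+C\delta\,\|(\Delta^2+\theta_N^2)W\|_{L^2}.\tag{8}
$$

We apply (8) to three weights. Each is allowed because $\Delta$ and $\rho$ are Lipschitz.

First take $W=(1+N\Delta)^{-d-2}$. Then $(\Delta^2+\theta_N^2)W\le CN^{-2}(1+Nd_\Sigma)^{-d}$. The set $\{d_\Sigma\le r\}$ has volume at most $Cr^{d-1}$, so the $L^2$ norm in (8) is at most $CN^{-(d+3)/2}$. Hence

$$
\int_{\Delta\le1/N}\Delta^2\,d\mu\le C\big(\theta_N^2+\delta N^{-(d+3)/2}\big).
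$$

Next take $W=(\Delta+1/N)^{-1}$. Then $(\Delta^2+\theta_N^2)W\le C$, and

$$
\int_{\Delta>1/N}\Delta\,d\mu\le C(N\theta_N^2+\delta)\le C(\theta_N+\delta).
$$

By Cauchy–Schwarz, these two bounds give $\int\Delta\,d\mu\le C\varepsilon$. With (7), this proves the first claim.

The second claim is void if $J=\emptyset$. Otherwise take $W=(1+N\rho)^{-d-2}$. Then $\int W\,d\mu_0\le C/N$. Moreover $(\Delta^2+\theta_N^2)W\le CN^{-2}(1+N\rho)^{-d}$, which has $L^2$ norm at most $CN^{-2-d/2}$. On $\{\rho<1/N\}$ we have $\Delta^2W\ge cN^2\rho^2d_\Sigma^2$, so (8) gives the claim. □

## B. Proof of Theorems 4.3 and 4.4

### Step 1: Coordinates near the lifted carrier

Let $\hat\Sigma=\{(\gamma(t),\pm\dot\gamma(t)):t\in K\}$. Consider the map

$$
(t,n,v)\mapsto(\gamma(t)+n,v),\qquad t\in I\setminus\partial I,\quad n\perp\dot\gamma(t).
$$

It is a local $C^1$ diffeomorphism near $n=0$. Because the tangents at double points are not parallel, it is injective on the compact set $\{t\in K,\ n=0,\ v=\pm\dot\gamma(t)\}$. It therefore maps a neighbourhood of this set diffeomorphically onto a neighbourhood $\mathcal U_0$ of $\hat\Sigma$.

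On $\mathcal U_0$ we obtain $C^1$ functions $t$ and $n$, with

$$
\nabla_vt=0,\qquad\nabla_xt=\frac{\dot\gamma(t)}{1-n\cdot\ddot\gamma(t)}.
$$

Put $\alpha=(1-(v\cdot\dot\gamma(t))^2)^{1/2}$. After shrinking $\mathcal U_0$, the function $v\cdot\nabla_xt$ does not vanish, and

$$
\big|\,|v\cdot\nabla_xt|-1\big|\le C(|n|+\alpha^2).\tag{9}
$$

Fix open neighbourhoods $\mathcal U\Subset\mathcal U_1\Subset\mathcal U_0$ of $\hat\Sigma$, and $\chi\in C_c^1(\mathcal U_0;[0,1])$ equal to $1$ on $\mathcal U_1$. Define the *defect* of a field by

$$
A(m)=\int\Psi\,d\sigma_m,\qquad\Psi=\begin{cases}|n|+\alpha^2&\text{on }\mathcal U,\\1&\text{elsewhere}.\end{cases}
$$

Define its *profile* as the measure $u_m=t_\#(\chi\,|v\cdot\nabla_xt|\,\sigma_m)$ on $I$. Both are linear in $m$.

**Lemma B.1.** *For $m\in\mathcal V_\kappa$, the profile is a function of bounded variation that vanishes near $\partial I$. It satisfies*

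$$
\|Du_m\|_{\rm TV}\le\|\operatorname{div}m\|_{\rm TV}+CA(m),\tag{10}
$$

$$
\Big|\int f\,d\mu_m-\int_If(\gamma)\,u_m\,dt\Big|\le C\|f\|_{\rm Lip}\,A(m).\tag{11}
$$

*Proof.* The sign $\varsigma$ of $v\cdot\nabla_xt$ is locally constant on $\mathcal U_0$. For $\psi\in C^1(I)$, test the divergence against $\varsigma\chi\psi(t)$:

$$
\int\psi'\,du_m=-\int\varsigma\chi\psi(t)\,d(\operatorname{div}m)-\int\varsigma\psi(t)\,\nabla\chi\cdot dm.
$$

Since $|\nabla\chi|\le C\Psi$, this proves (10), and in particular $u_m\in BV(I)$. By (9),

$$
\big|f(x)-\chi\,|v\cdot\nabla_xt|\,f(\gamma(t))\big|\le C\|f\|_{\rm Lip}\Psi
$$

on $\mathcal Y$, which gives (11). □

### Step 2: Distance controls the defect of long paths

The control of the angle in the next lemma is a one-dimensional relative of Allard's tilt-excess estimate [1]. The lemma also lets us ignore a ball of radius $w$ around each double point, at the price $w^3$.

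Choose $\ell_0\le\min(1,1/(4\kappa))$ so that the image of each subarc of $K$ of length at most $2\ell_0$ lies in one branch and contains at most one point of $J$.

**Lemma B.2.** *For each $0<\ell\le\ell_0$ there is $C$ such that every admissible path $z=(\xi,\dot\xi)$ with $\ell\le L\le2\ell$ and every $w\ge0$ satisfy*

$$
\int_0^L\Psi(z)\,d\tau\le C\int_{\{\rho(\xi)\ge w\}}d_\Sigma(\xi)\,d\tau+Cw^3.
$$

*Proof.* Suppose not. Then there are $z_j,w_j$ with

$$
\int\Psi(z_j)\,d\tau>j(R_j+w_j^3),\qquad R_j=\int_{\{\rho(\xi_j)\ge w_j\}}d_\Sigma(\xi_j)\,d\tau.\tag{12}
$$

As $\Psi$ is bounded, $R_j$ and $w_j$ tend to zero. So does $\int d_\Sigma(\xi_j)\,d\tau\le R_j+2\ell w_j$. Along a subsequence, the lengths converge and $\xi_j$ converges in $C^1$ to a unit-speed curve $\xi$ in $\Sigma$.

A unit-speed $C^1$ curve cannot change branch at a double point. Thus $\xi(\tau)=\gamma(t_0\pm\tau)$ lies in a single branch $\Gamma_1$. For large $j$, the path $z_j$ lies in $\mathcal U$, and $|n(z_j)|=\operatorname{dist}(\xi_j,\Gamma_1)$.

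Let $q$ define $\Gamma_1$, and put $f_j=q\circ\xi_j$. Then $f_j\to0$ in $C^1$, $|f_j''|\le C$, and $|f_j|\asymp|n|$. The differential of $q$ at $\gamma(t)$ has kernel $\mathbb R\dot\gamma(t)$, so $\alpha\le C(|f_j'|+|f_j|)$.

We use the Gagliardo–Nirenberg inequality

$$
\|f'\|_{L^2}^2\le C\|f\|_{L^1}\|f\|_{W^{2,\infty}}.\tag{13}
$$

To see it, extend $f$ to a compactly supported $F$ by an operator bounded on both $L^1$ and $W^{2,\infty}$, and write $\int|F'|^2=-\int F\cdot F''$. It gives $\int\Psi(z_j)\,d\tau\le C\|f_j\|_{L^1}$. To contradict (12), it remains to prove

$$
\|f_j\|_{L^1}\le C(R_j+w_j^3).\tag{14}
$$

Outside any fixed neighbourhood of $J$, and for large $j$,

$$
\rho(\xi_j)\ge w_j\quad\text{and}\quad d_\Sigma(\xi_j)\ge|n(z_j)|.\tag{15}
$$

This proves (14) if $\xi$ misses $J$.

Otherwise $\xi$ meets exactly one point $x_0\in J$. Let $\tau_j$ minimize $|\xi_j-x_0|$, and put $h_j=|f_j(\tau_j)|$. By (5) and the triangle inequality, $|\xi_j(\tau)-x_0|\ge\frac14|\tau-\tau_j|$. Since $f_j'\to0$ uniformly, we also have $|n(z_j(\tau))|\le Ch_j+o(1)|\tau-\tau_j|$.

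Put $r_j=C_2(w_j+h_j)$, with $C_2$ large and fixed. Near $x_0$, (3) shows that the other branch is farther from $\xi_j(\tau)$ than $\Gamma_1$ whenever $|\tau-\tau_j|\ge r_j$. Hence (15) holds for all such $\tau$, and

$$
\int_{|\tau-\tau_j|\ge r_j}|f_j|\,d\tau\le CR_j.
$$

Since $r_j\to0$, at least one of the two intervals $\{r_j\le\pm(\tau-\tau_j)\le2r_j\}$ lies in the domain of $f_j$. On $\{|\tau-\tau_j|\le2r_j\}$, the function $f_j$ is within $Cr_j^2$ of an affine function. The $L^1$ norm of an affine function on the central interval is at most a universal constant times its norm on either adjacent interval. Therefore

$$
\|f_j\|_{L^1}\le C(R_j+r_j^3)\le C(R_j+w_j^3+h_j^3).
$$

Finally, $h_j^2\le C\|f_j\|_{L^1}$, because the $f_j$ are uniformly Lipschitz and $h_j\to0$. The term $h_j^3$ can thus be absorbed on the left, which proves (14). □

### Step 3: A certificate along the carrier

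We now control the jumps of the profile, following the certificate method of [4, 5]. Let $E\subset I$ be the jump set of $u_0$. Put $b(t)=\min(1,\operatorname{dist}(t,E)^2)$, with $b=1$ on components that have no jump.

**Lemma B.3.** *There is $N_0\ge1$ with the following properties.*

*(a) For each Lipschitz $f$ on $\mathcal X$, there are $p_f\in\mathcal T_{N_0}$ and $\psi_f\in C^1(I)$ with*

$$
\psi_f'=(f-p_f)\circ\gamma,\qquad\|p_f\|_{\rm Lip}\le C\|f\|_{\rm Lip},\qquad|\psi_f|\le C\|f\|_{\rm Lip}\,b.
$$

*(b) There are $\eta\in\mathcal T_{N_0}$ and $\phi\in C^1(I)$ with $\phi'=-\eta\circ\gamma$ and $|\phi|\le1-b/2$. At each point of $E$, $\phi$ equals the sign of the jump of $u_0$.*

*Proof.* (a) Let $\Lambda f$ list the values of $f\circ\gamma$ on $E$ and its integrals over the components of $I\setminus E$. This is a continuous linear map of finite rank on $C(\mathcal X)$. Trigonometric polynomials are dense, so those of some fixed degree already give its whole range.

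Choose $p_f$ of that degree, linear in $\Lambda f$, with $\Lambda p_f=\Lambda f$. Then $(f-p_f)\circ\gamma$ has a primitive $\psi_f$ on $I$ that vanishes on $E$. On a component without jumps, let it vanish at an arbitrary point. Its derivative is Lipschitz and vanishes on $E$, which gives the bound on $\psi_f$.

(b) Let $\phi_0$ be the sum, over $t_*\in E$, of the bumps

$$
\pm\big(1-(t-t_*)^2/r^2\big)_+^3,
$$

each taken with the sign of the jump. Choose $r\le1$ so small that the supports are disjoint arcs, avoid $\partial I$, and contain no preimage of a double point except possibly their centres. Then $\phi_0\in C^2$, $|\phi_0|\le1-b$, and $\phi_0'$ vanishes at all preimages of double points.

There is $\eta_0\in C^1(\mathcal X)$ with $\eta_0\circ\gamma=-\phi_0'$. Near a simple point, extend $-\phi_0'$ in a chart. Near a double point, use $C^1$ coordinates in which the branches are two axes, and add the two functions of one variable, both of which vanish at the origin. Glue these extensions with a partition of unity.

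Choose a trigonometric polynomial $\eta_1$ so close to $\eta_0$ in $C^1$ that $f=\eta_0-\eta_1$ has $|\psi_f|\le b/2$. Then $\eta=\eta_1+p_f$ and $\phi=\phi_0+\psi_f$ have the required properties. Let $N_0$ bound all the degrees used. □

### Step 4: The defect controls the error

Fix $0<\ell\le\ell_0$ with $\ell\|\eta\|_\infty\le1$. Let $N\ge N_0$, and let $m\in\mathcal V_\kappa$ satisfy (6). With the notation of Proposition 3.3, put $A=A(m^{\rm lg})$ and $u=u_{m^{\rm lg}}$.

Integration by parts gives $\int\eta\,d\mu_0=\int\phi\,dDu_0=\|Du_0\|_{\rm TV}$. By (11), Proposition 3.3(a) and (2),

$$
\int\phi\,dDu=\int_I\eta(\gamma)\,u\,dt\ge\|Du_0\|_{\rm TV}-S-C(A+\delta).\tag{16}
$$

On the other hand, (10), (6) and Proposition 3.3(a) give

$$
\|Du\|_{\rm TV}\le\|Du_0\|_{\rm TV}-2S+CA.
$$

Subtracting (16) and using $|\phi|\le1-b/2$, we obtain

$$
\tfrac12\int b\,d|Du|+S\le C(A+\delta).\tag{17}
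$$

Now let $\|f\|_{\rm Lip}\le1$. By (2), $|\int p_f\,d(\mu_m-\mu_0)|\le C\delta$. Since $\psi_f$ vanishes on $E$,

$$
\int(f-p_f)\,d\mu_0=-\int\psi_f\,dDu_0=0.
$$

By Proposition 3.3(a), (11) and (17),

$$
\Big|\int(f-p_f)\,d\mu_m\Big|\le C(S+A)+\Big|\int\psi_f\,dDu\Big|\le C(A+\delta).
$$

Taking the supremum over $f$ yields

$$
\|\mu_m-\mu_0\|_\flat+S\le C(A+\delta).\tag{18}
$$

### Step 5: Bounding the defect

Integrate Lemma B.2 against the measure $\tilde P$ of Proposition 3.3(b). For every $w\ge0$,

$$
A\le C\int_{\rho\ge w}d_\Sigma\,d\mu^{\rm lg}+Cw^3.\tag{19}
$$

If $J=\emptyset$, take $w=0$. Since $\mu^{\rm lg}\le\mu_m$, Lemma A.2 gives $A\le C\varepsilon$.

If $J\ne\emptyset$, Proposition 3.3(c) gives $\int_{\rho\ge w}\rho^{-2}d\mu^{\rm lg}\le C/w$ for $w>0$. Apply Lemma A.2, with Cauchy–Schwarz on $\{w\le\rho<1/N\}$. This gives

$$
A\le C\big(\varepsilon+\zeta^{1/2}w^{-1/2}+w^3\big).
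$$

The choice $w=\zeta^{1/7}$ yields $A\le C(\varepsilon+\zeta^{3/7})$. In both cases, (18) proves Theorem 4.3.

Under the hypotheses of Theorem 4.4, $K=I$. The sum of the squares of the defining polynomials belongs to $\mathcal T_N$ and has integral zero against $\mu_0$, hence against $\mu_m$. So $\mu_m$ is carried by $\Sigma$. Then (19) with $w=0$ gives $A=0$, and (18) gives $\mu_m=\mu_0$. □

## C. Proof of Theorem 4.5

Take $r$ so small that the sets $G_i$ are disjoint. Constants may now depend on $r$. Appendix B allows $\mathcal U_0$ to be arbitrarily small, with the same $N_0$, and gives $A+S+\delta\le C\mathcal E$. In particular $A(m)\le A+CS\le C\mathcal E$.

Along a path $z$ contained in $\mathcal U_1$, the coordinate $t$ is strictly monotone. The profile of $m_z$ is the indicator of the interval $[t^-(z),t^+(z)]$ that it sweeps. Let $G_i'$ consist of the paths in $\mathcal U_1$ with $L\ge\ell$ that sweep an interval of $I_i$ satisfying $|t^\pm(z)-t_i^\pm|<r'$. Choose $\mathcal U_0$ and $r'$ so small that $G_i'\subset G_i$ and $2r'<t_i^+-t_i^-$ for all $i$.

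We first bound the weight of the remaining paths. Those with $L<\ell$ have weight $S$. A path with $L\ge\ell$ that is not contained in $\mathcal U_1$ spends time at least $c$ outside $\mathcal U$. Such paths have total weight at most $CA$.

Let $\mathcal B$ be the set of the other paths outside $\bigcup_iG_i'$. On $I_i$, the function $\phi$ equals $1$ only at $t_i^-$ and $-1$ only at $t_i^+$. Hence, for $z\in\mathcal B$,

$$
\int\phi\,dDu_{m_z}=\phi(t^-(z))-\phi(t^+(z))\le2-c.
$$

Applying (10) to $m^{\rm lg}-\int_{\mathcal B}m_z\,dP$, we get

$$
\int\phi\,dDu\le\|Du_0\|_{\rm TV}-2P(\mathcal B)+CA+(2-c)P(\mathcal B).
$$

Comparison with (16) gives $P(\mathcal B)\le C\mathcal E$. Thus the paths outside $\bigcup_iG_i'$ have total weight at most $C\mathcal E$.

The field $m'=m-\sum_i\int_{G_i'}m_z\,dP$ belongs to $\mathcal V_\kappa$, and $\|\operatorname{div}m'\|_{\rm TV}+A(m')\le C\mathcal E$. Its profile vanishes near the ends of each $I_i$, so (10) bounds it uniformly by $C\mathcal E$. Then (11) with $f=1$ gives $\|\sigma_{m'}\|_{\rm TV}\le C\mathcal E$. Since $G_i'\subset G_i$, the stated bounds on $m^{\rm res}$ follow.

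Finally, choose a Lipschitz $f$, supported near a simple point of the $i$-th curve, such that $f\circ\gamma$ has integral $1$ and is supported in $(t_i^-+r',t_i^+-r')$. Then $\int f\,d\mu_0=a_i$, while (11) gives $\int f\,d\mu_m=P(G_i')+O(\mathcal E)$. By Theorem 4.3, $|P(G_i')-a_i|\le C\mathcal E$. As $P(G_i\setminus G_i')\le C\mathcal E$, the proof is complete. □

## D. Proof of Proposition 5.1(b)

We check that the constants above are uniform over $\mathcal G_s$. Here $J=E=\emptyset$. In Lemma B.3, take $\eta=0$, $\phi=0$, and let $p_f$ be the mean of $f\circ\gamma$. The bounds on $g'$ and $g''$ give neighbourhoods of fixed size in Step 1, so Lemma B.1 is uniform.

Write $g=(g_2,\dots,g_d)$ and put

$$
Q(x)=\big(e^{ix_j}-e^{ig_j(x_1)}\big)_{2\le j\le d}.
$$

Uniformly over the class, $Q$ is bounded in $C^s$ and $|Q|\asymp d_\Sigma$. Pairing the real and imaginary parts of its components with the constant $1$ gives Lemma A.1, and hence Lemma A.2, with uniform constants.

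Since $|v\cdot\nabla Q_j|=|v_j-v_1g_j'|+O(|Q|)$, we have $\Psi\le C(|Q|+|v\cdot\nabla Q|^2)$ on all of $\mathcal Y$. Applying (13) to $Q\circ\xi$ proves Lemma B.2 for $w=0$, again uniformly. Steps 4 and 5 then give the claim. □
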